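\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathbf{I}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Sharp compound Poisson bounds]{Sharp bounds for the accompanying compound Poisson approximation of tempered stable and self-decomposable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\phi$ be the characteristic function of a non-degenerate self-decomposable distribution on the real line, for instance a tempered stable distribution (TSD). We determine, up to absolute constants and for every $n\ge1$, its distance to the compound Poisson distribution with characteristic function $\exp(n(\phi^{1/n}-1))$. The answer is an explicit expression in the L\'evy triplet, and it is the same for the Kolmogorov and the total variation distances. For each TSD, both distances are asymptotic to positive multiples of $1/n$, which improves the Kolmogorov bound of order $n^{-1/5}$ of Barman, Upadhye and Vellaisamy. After an explicit centering, the error is of order $1/n$ uniformly over all non-degenerate self-decomposable distributions. Variance-gamma and shifted bilateral-gamma distributions are worked out as examples.
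\end{abstract}

\maketitle

\section{Introduction}

\noindent
Every infinitely divisible distribution is a weak limit of compound Poisson distributions (CPD). The usual proof associates with a random variable (rv) $X$, having characteristic function (cf) $\phi$, the \emph{accompanying} compound Poisson rvs $X_n$ with cfs
\begin{equation}\label{cpd}
\phi_n(z)=\exp\Big(n\big(\phi^{1/n}(z)-1\big)\Big),\qquad z\in\R,\ n\ge1.
\end{equation}
The accuracy of such approximations has a long history, surveyed in \cite{CN}. For sums of $n$ independent and identically distributed rvs, Le Cam \cite{LeCam} obtained a universal bound of order $n^{-1/3}$ in the Kolmogorov distance $d_K$, after a suitable centering. Arak \cite{Arak} obtained a universal bound of order $1/n$ in $d_K$ when the summands have a nonnegative cf, which covers \eqref{cpd} for symmetric $X$. For the total variation distance $d_{TV}$, \v{C}ekanavi\v{c}ius and Jokubauskien\.e \cite{CJ} recently treated symmetric lattice summands, with bounds that depend on their distribution. Kolmogorov bounds for \eqref{cpd} with stable $X$ are due to F\'eray \emph{et al.} \cite[Section 3.3]{FMN}. In operator language, \eqref{cpd} is the Dunford--Segal approximation. Gomilko and Tomilov \cite[Theorem 1.4]{GT} proved that its error is $O(1/n)$ for a bounded analytic semigroup, with a constant depending on the semigroup.

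\vskip 2ex
\noindent
Tempered stable distributions (TSD) form a six-parameter family containing the bilateral-gamma, the variance-gamma and the finite-variation CGMY distributions, see \cite{KT}. Using an estimate of Arras and Houdr\'e \cite[Proposition 4.11]{AH}, Barman, Upadhye and Vellaisamy \cite[Theorem 4.1]{BUV} gave, for a TSD, the bound
\begin{equation}\label{old}
d_K(X_n,X)\le c_X\big(|\E X|+\operatorname{Var}X\big)^{2/5}\,n^{-1/5},
\end{equation}
where $c_X$ is an unspecified constant not depending on $n$. The same bound is given in \cite[Lemma 4.4]{BV} for linear combinations of bilateral-gamma rvs. This raises the questions of the true rate, of its dependence on the parameters, and of its validity in total variation.

\vskip 2ex
\noindent
We answer these questions for all non-degenerate self-decomposable distributions on $\R$, without assumptions on moments, symmetry or boundedness of the density. Our main result, Theorem \ref{main}, states that
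\[
c\Big(\frac1n+\Omega\Big(\frac{|a|}{\sqrt n}\Big)\Big)\le d_K(X_n,X)\le d_{TV}(X_n,X)\le C\Big(\frac1n+\Omega\Big(\frac{|a|}{\sqrt n}\Big)\Big),\qquad n\ge1.
\]
Here $c,C>0$ are absolute constants, while the number $a$ and the function $\Omega$ are given explicitly by the L\'evy triplet in \eqref{defa} and \eqref{defOmega}. For each TSD the exact rate is $1/n$, and we identify the limits of $n\,d_K$ and $n\,d_{TV}$. Centering at $a$ removes the second term. Thus, for self-decomposable laws, Arak's universal rate holds without symmetry, holds in total variation, and is attained by every non-degenerate law. Without centering, slower rates occur, such as $n^{-\beta/2}$ with $0<\beta<2$, and $n^{-1}\log n$.

\vskip 2ex
\noindent
Obtaining a $1/n$ bound from a Taylor expansion in the time parameter is a standard device of semigroup approximation. The work here lies in a smoothing estimate that is uniform over the whole class, in a two-sided evaluation of the second-order modulus of smoothness, and in the lower bounds. To our knowledge these are new, even for TSD.

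\vskip 2ex
\noindent
The article is arranged as follows. Section \ref{pre} contains the notation and three lemmas on Fourier transforms. In Section \ref{smooth}, we prove the smoothing estimates for self-decomposable distributions. Section \ref{bounds} contains the approximation theorems and two examples.

\section{The preliminary results}\label{pre}

\noindent
The letters $c,C$ denote positive absolute constants, which may change from line to line. Unless stated otherwise, the constants implied by $O(\cdot)$ and $\asymp$ are also absolute. We write $\I$ for an indicator and $D=z\,\frac{d}{dz}$.

\subsection{Properties of self-decomposable and tempered stable distributions}
A rv $X$ with cf $\phi$ is self-decomposable if $\phi(z)/\phi(vz)$ is a cf for every $v\in(0,1)$. Equivalently (see \cite[Corollary 15.11]{Sato}), $\phi=e^{\psi}$ with
\begin{align*}
\psi(z)&=ibz-\frac{\sigma^2z^2}{2}+\int_\R\big(e^{izu}-1-izu\I_{\{|u|\le1\}}\big)\nu(du),\\
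\nu(du)&=\Big(\frac{k_1(u)}{u}\I_{\{u>0\}}+\frac{k_2(|u|)}{|u|}\I_{\{u<0\}}\Big)du,
\end{align*}
where $k_1,k_2\ge0$ are nonincreasing and right-continuous on $(0,\infty)$. We write $\phi^t=e^{t\psi}$. A non-degenerate self-decomposable distribution is absolutely continuous and, by Yamazato's theorem, unimodal, see \cite[Theorems 27.13 and 53.1]{Sato}. \emph{Throughout, $X$ is non-degenerate and self-decomposable, and $X_n$ has the cf \eqref{cpd}.}

\vskip 1ex
\noindent
Put $k=k_1+k_2$ and, for $s>0$,
\[
\Lambda(s)=\int_s^\infty k(u)\frac{du}{u},\qquad
V(s)=\frac1{s^2}\Big(\sigma^2+\int_0^suk(u)\,du\Big)=\frac{\sigma^2}{s^2}+\int_0^1vk(sv)\,dv.
\]
The function $V$ is continuous and nonincreasing, it tends to $0$ at infinity, and $k\le2V$. Define a scale $r$ and a center $a$ by
\begin{equation}\label{defa}
r=\inf\{s>0:V(s)\le16\},\qquad a=b+\int_\R u\big(\I_{\{|u|\le r\}}-\I_{\{|u|\le1\}}\big)\nu(du).
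\end{equation}
Then $k\le32$ on $(r,\infty)$. If $r>0$, then $V(r)=16$ and $k(r)\le32$. If $r=0$, then $\sigma=0$, $0<k(0+)\le32$, $\Lambda(0+)=\infty$, and $a$ is the drift of $X$. We read $1/r=\infty$ if $r=0$, and $a/r=0$ if $a=r=0$. The centered exponent is
\[
\psi_0(z)=\psi(z)-iaz=-\frac{\sigma^2z^2}{2}+\int_\R\big(e^{izu}-1-izu\I_{\{|u|\le r\}}\big)\nu(du).
\]
Finally, for $\delta\ge0$, let
\begin{equation}\label{defOmega}
M_\delta(s)=\frac{\delta^2}{\delta^2+s^2}\,e^{-\Lambda(s)},\qquad
\Omega(\delta)=\sup_{s>r}M_\delta(s)+\int_r^\infty M_\delta(s)\,\big|\sin(\pi k_1(s))\big|\,\frac{ds}{s}.
\end{equation}
Since $|\sin\pi k_1|\le\pi k$ and $k(s)\,ds/s=-d\Lambda(s)$, we have $\Omega\le1+\pi$. Also,
\begin{equation}\label{Omsimple}
\Omega(0)=0,\qquad\text{and}\qquad \Omega(\delta)\le\frac{3\delta^2}{2r^2}\quad\text{if } r>0.
\end{equation}

\noindent
As in \cite{BUV,KT}, we write $X\sim\mathrm{TSD}(m_1,\alpha_1,\lambda_1,m_2,\alpha_2,\lambda_2)$, where $m_j,\lambda_j>0$ and $\alpha_j\in[0,1)$, if
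\begin{equation}\label{tsd}
\psi(z)=\int_\R(e^{izu}-1)\nu(du),\qquad k_j(u)=m_ju^{-\alpha_j}e^{-\lambda_ju},\quad j=1,2.
\end{equation}
In this case
\begin{equation}\label{atsd}
a=\int_0^r\big(k_1(u)-k_2(u)\big)\,du,
\end{equation}
so that $a=0$ whenever $r=0$. The choice $\alpha_1=\alpha_2=0$ gives the bilateral-gamma distribution $\mathrm{BGD}(m_1,\lambda_1,m_2,\lambda_2)$. If also $m_1=m_2=m$, we get the variance-gamma distribution $\mathrm{VGD}(m,\lambda_1,\lambda_2)$.

\subsection{Key tools from Fourier analysis}
Let $\B$ be the algebra of functions $G(z)=\int e^{izx}\rho(dx)$, where $\rho$ is a finite real signed measure, and put
\[
\|G\|=|\rho|(\R),\qquad \|G\|_K=\sup_x\big|\rho((-\infty,x])\big|.
\]
Thus $d_{TV}(X_n,X)=\frac12\|\phi_n-\phi\|$ and $d_K(X_n,X)=\|\phi_n-\phi\|_K$. A bound on $\|G\|$ will always include the assertion that $G\in\B$. Both norms are unchanged when $G(z)$ is replaced by $e^{ihz}G(vz)$, with $h\in\R$ and $v>0$. Moreover,
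\[
\sup|G|\le\|G\|,\quad \|G\|_K\le\|G\|,\quad \|GH\|\le\|G\|\,\|H\|,\quad \|GH\|_K\le\|G\|\,\|H\|_K.
\]
If $g$ is a $C^1$ function which vanishes at infinity and $g'\in L^1(\R)$, then Fubini's theorem gives
\begin{equation}\label{parts}
\Big|\int g\,d\rho\Big|\le\|g'\|_{L^1}\|G\|_K.
\end{equation}

\noindent
The first lemma is of a classical type. It combines P\'olya's representation of convex cfs with a similar formula for odd functions; see \cite{LST} for many related criteria.

\begin{lem}\label{upper}
Let $G$ be continuous on $\R$ and $C^2$ on $(0,\infty)$, with $G(-z)=\overline{G(z)}$ and $G(z)\to0$ as $z\to\infty$. If
\[
J(G):=\int_0^\infty\big(|DG|+|D^2G|+|\Im G|\big)\frac{dz}{z}<\infty,
\]
then $\|G\|\le CJ(G)$.
\end{lem}

\begin{proof}
Write $G=u+iv$. Since $Du$ and $D^2u$ are integrable with respect to $dz/z$, we have $Du(z)\to0$ as $z\to\infty$. Integration by parts gives
\[
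u(z)=\int_0^\infty\big(1-|z|/w\big)_+\,wu''(w)\,dw.
\]
Each function $(1-|z|/w)_+$ is a cf, and $w^2u''=D^2u-Du$. Hence $\|u\|\le J(G)$.

Next, let $\kappa(z)=\operatorname{sgn}(z)\min(|z|,1/|z|)$. Then $i\kappa\in\B$, because $\kappa$ is odd and absolutely continuous with $\kappa,\kappa'\in L^2(\R)$. In the variable $t=\log z$, the operator $1-D^2$ has the Green function $\frac12e^{-|t|}$. Therefore
\[
v(z)=\frac12\int_0^\infty\kappa(z/w)\,(v-D^2v)(w)\frac{dw}{w},
\]
first for $z>0$ and then, by oddness, for all $z$. So $\|iv\|\le CJ(G)$.
\end{proof}

\noindent
The second lemma gives lower bounds for the Kolmogorov norm.

\begin{lem}\label{lower}
Let $G\in\B$.
\begin{enumerate}
\item[(i)] Let $z_0>0$ and $L\ge1$. If $G$ is $C^1$ on $[z_0/2,z_0]$ and $|DG|\le L|G(z_0)|$ there, then $|G(z_0)|\le CL\|G\|_K$.
\item[(ii)] For $0<z_1<z_2$,
\[
\Big|\int_{z_1}^{z_2}\Im G(z)\frac{dz}{z}\Big|\le2\pi\|G\|_K+2\sup_{0<z\le z_2}|G(z)|.
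\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $h=z_0/(8L)$. On $[z_0-2h,z_0]$ we have $|G-G(z_0)|\le|G(z_0)|/2$. Fix a smooth probability density $p$ supported in $[-1,1]$, with cf $\widehat p$, and let $g(x)=e^{i(z_0-h)x}\,\widehat p(hx)$. Then
\[
\tfrac12|G(z_0)|\le\Big|\int G(z_0-h+hv)p(v)\,dv\Big|=\Big|\int g\,d\rho\Big|.
\]
Since $\|g'\|_{L^1}\le C(1+z_0/h)\le CL$, the claim follows from \eqref{parts}.

(ii) Let $\tau(z)=(1-z/z_2)_+-(1-z/z_1)_+$ and $g(x)=\int_0^\infty\tau(z)\sin(zx)\,dz/z$. By the Riemann--Lebesgue lemma, $g$ vanishes at infinity. Also, $g'/\pi$ is the difference of two Fej\'er probability densities. So \eqref{parts} gives $|\int_0^\infty\tau\,\Im G\,dz/z|\le2\pi\|G\|_K$. It remains to note that $\tau=0$ on $[z_2,\infty)$ and $\int_0^{z_2}|\tau-\I_{[z_1,z_2]}|\,dz/z\le2$.
\end{proof}

\noindent
From now on, $N$ is a Poisson rv with mean $n$, and $U=N/n-1$. Then
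\begin{equation}\label{Umom}
\E U=0,\qquad \E U^2=\frac1n,\qquad \E|U|^3\le Cn^{-3/2},\qquad \phi_n=\E\,e^{(1+U)\psi}.
\end{equation}

\begin{lem}\label{poisson}
Let $w(\theta)=\E e^{i\theta(N-n)}$ and $j=\lceil\sqrt n\,\rceil$. There is $H\in\B$ such that $\|H\|\le C$ and $1-\cos j\theta=H(\theta)(1-w(\theta))$ for all $\theta\in\R$.
\end{lem}

\begin{proof}
Let $|\theta|\le\pi$ and $y=\sqrt n|\theta|$. As $w=\exp(n(e^{i\theta}-1-i\theta))$, we have $|w|\le e^{-cy^2}$ and $|w'|\le\sqrt n\,y|w|$. By Taylor's formula, $1-\cos j\theta=\theta^2p_1(\theta)$ and $1-w(\theta)=\theta^2p_2(\theta)$, where
\[
p_1(\theta)=j^2\int_0^1(1-v)\cos(jv\theta)\,dv,\qquad p_2(\theta)=\E\Big[(N-n)^2\int_0^1(1-v)e^{iv\theta(N-n)}dv\Big].
\]
Thus $|p_1|\le Cn$, $|p_1'|+|p_2'|\le Cn^{3/2}$, and $|p_2|\ge(1-|w|)/\theta^2\ge cn/(1+y^2)$. Consequently, $H_1=(1-\cos j\theta)w/(1-w)=p_1w/p_2$ is a smooth $2\pi$-periodic function with
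\[
|H_1|+n^{-1/2}|H_1'|\le C(1+y^2)^2e^{-cy^2}.
\]
Its Fourier coefficients $h_l$ are real. As in the Carlson--Beurling inequality, the Cauchy--Schwarz inequality and Parseval's identity give
\[
\Big(\sum_l|h_l|\Big)^2\le\sum_l\frac1{1+l^2/n}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}\Big(|H_1|^2+\frac{|H_1'|^2}{n}\Big)d\theta\le C\sqrt n\cdot\frac{1}{\sqrt n}=C.
\]
Take $H=1-\cos j\theta+H_1$.
\end{proof}

\section{Smoothing estimates for self-decomposable distributions}\label{smooth}

\subsection{A regularized exponent}
The derivatives of $\psi_0$ may oscillate, since $k_1$ and $k_2$ need not be smooth. We remove the oscillation by replacing the contribution of the scales above $r$ with a mixture of gamma exponents. This changes $\psi_0$ only by an element of $\B$ of bounded norm.

\begin{lem}\label{reg}
There is a continuous function $\Psi$ on $\R$, of class $C^2$ on $(0,\infty)$ and with $\Psi(-z)=\overline{\Psi(z)}$, which has the following properties.
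\begin{enumerate}
\item[(i)] The function $\eta=\psi_0-\Psi$ satisfies $\|\eta\|\le C$. Hence $\|e^{t\eta}\|\le C$ for $|t|\le1$.
\item[(ii)] There is a function $\varepsilon$ with $0\le\varepsilon\le C$ and $\int_r^\infty\varepsilon(s)\,ds/s\le C$ such that, for $s>r$ and $z=1/s$,
\begin{gather*}
\Psi(z)=-\Lambda(s)+\frac{i\pi}2\big(k_1(s)-k_2(s)\big)+O(\varepsilon(s)),\\
D\Psi(z)=-k(s)+O(\varepsilon(s)),\qquad D^2\Psi(z)=O(\varepsilon(s)).
\end{gather*}
Moreover, $\psi_0$ is $C^1$ on $(0,1/r)$, and $|\Im\psi_0|+|D\psi_0|\le C$ there.
\item[(iii)] If $r>0$ and $x=rz\ge1$, then
\[
|\Psi(z)|\le\Lambda(r)+Cx^2,\quad |D\Psi(z)|+|D^2\Psi(z)|\le Cx^2,\quad |e^{\Psi(z)}|\le Ce^{-\Lambda(r)}x^{-32}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Pi$ be the measure on $\R\setminus\{0\}$ with $\Pi((u,\infty))=k_1(u)$ and $\Pi((-\infty,-u))=k_2(u)$ for $u>0$. It is the L\'evy measure of the background driving process of $X$, see \cite[Section 17]{Sato}. By Fubini's theorem, $\int g\,d\nu=\int\!\int_0^1g(yv)\frac{dv}{v}\,\Pi(dy)$ for $g\ge0$. In particular,
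\begin{equation}\label{Pi}
\Lambda(s)=\int\log^+\frac{|y|}{s}\,\Pi(dy),\qquad 2V(s)=\frac{2\sigma^2}{s^2}+\int\min\Big(1,\frac{y^2}{s^2}\Big)\Pi(dy),
\end{equation}
and $\Pi(|y|>r)\le32$. We also get
\begin{equation}\label{split}
\psi_0(z)=\psi_*(z)+\int_{|y|>r}\int_0^1(e^{izyv}-1)\frac{dv}{v}\,\Pi(dy),
\end{equation}
where $\psi_*=0$ if $r=0$, and otherwise
\[
\psi_*(z)=-\frac{\sigma^2z^2}{2}+\int_{|y|\le r}\int_0^1(e^{izyv}-1-izyv)\frac{dv}{v}\,\Pi(dy)-irz\big(k_1(r)-k_2(r)\big).
\]
The operator $D$ maps the last inner integral to $e^{izy}-1-izy$, and $D^2$ maps it to $izy(e^{izy}-1)$. Since $2\sigma^2+\int_{|y|\le r}y^2\,\Pi(dy)\le32r^2$, we obtain
\begin{equation}\label{star}
|\psi_*(z)|+|D\psi_*(z)|+|D^2\psi_*(z)|\le C(rz+r^2z^2),\qquad z>0.
\end{equation}
Now define
\[
\Psi(z)=\psi_*(z)-\int_{|y|>r}\log(1-izy)\,\Pi(dy).
\]
The integral converges by \eqref{Pi}, and the stated regularity follows by dominated convergence.

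\vskip 1ex
(i) By Frullani's formula, $-\log(1-izy)=\int_0^\infty(e^{izyv}-1)e^{-v}\,dv/v$. Hence
\[
\eta(z)=\int_{|y|>r}\int_0^\infty(e^{izyv}-1)\big(\I_{\{v\le1\}}-e^{-v}\big)\frac{dv}{v}\,\Pi(dy).
\]
As $\int_0^\infty|\I_{\{v\le1\}}-e^{-v}|\,dv/v\le2$, we get $\|\eta\|\le128$.

\vskip 1ex
(ii) Let
\[
\varepsilon(s)=\frac rs+\int_{|y|>r}\min\Big(\frac{|y|}{s},\frac{s}{|y|}\Big)\Pi(dy),\qquad s>r.
\]
Then $\varepsilon\le33$ and $\int_r^\infty\varepsilon\,ds/s\le65$. With $w=zy$, the function $-\log(1-iw)$ and its images under $D$ and $D^2$ are
\[
-\tfrac12\log(1+w^2)+i\arctan w,\qquad \frac{iw}{1-iw},\qquad \frac{iw}{(1-iw)^2}.
\]
Up to errors $O(\min(|w|,1/|w|))$, these are respectively equal to
\[
-\log^+|w|+\frac{i\pi}{2}\operatorname{sgn}(w)\I_{\{|w|>1\}},\qquad -\I_{\{|w|>1\}},\qquad 0.
\]
Integrating with respect to $\Pi$ and using \eqref{Pi} and \eqref{star}, we get the three expansions. The first of them and (i) bound $\Im\psi_0$. By \eqref{split}, $D\psi_0=D\psi_*+\int_{|y|>r}(e^{izy}-1)\Pi(dy)$, which is continuous and bounded by $C$ on $(0,1/r)$.

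\vskip 1ex
(iii) The first two bounds follow from \eqref{star}, the formulas above, and $|\log(1-izy)|\le\log(|y|/r)+\log x+C$ for $|y|>r$. For the third, put $K(u)=\int_0^u(1-\cos v)\,dv/v$, so that
\[
-\Re\Psi(z)=\frac{\sigma^2z^2}{2}+\int_{|y|\le r}K(z|y|)\,\Pi(dy)+\frac12\int_{|y|>r}\log(1+z^2y^2)\,\Pi(dy).
\]
The positive continuous function $(e^{2K(u)}-1)/u^2$ has positive limits at $0$ and at $\infty$. Hence $K(u)\ge\frac12\log(1+cu^2)$. By concavity of the logarithm, for $|y|\le r$,
\[
K(z|y|)\ge\frac{y^2}{2r^2}\log(1+cx^2)\ge\frac{y^2}{r^2}(\log x-C).
\]
For $|y|>r$, we have $\frac12\log(1+z^2y^2)\ge\log(|y|/r)+\log x$. Finally, $\sigma^2z^2/2\ge(2\sigma^2/r^2)\log x$, because $x^2/4\ge\log x$. Adding these bounds and using \eqref{Pi} with $2V(r)=32$ gives $-\Re\Psi(z)\ge\Lambda(r)+32\log x-C$.
\end{proof}

\subsection{A uniform bound for the time derivative}
The next result shows that the centered convolution semigroup $e^{t\psi_0}$ has, at $t=1/4$, a derivative whose total variation is bounded by an absolute constant.

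\begin{pro}\label{time}
We have $\|\psi_0e^{\psi_0/4}\|\le C$. If $r>0$, then also $\|iz\,e^{\psi_0/4}\|\le C/r$.
\end{pro}

\begin{proof}
Let $F(w)=we^{w/4}$ and $G=F(\Psi)$. Since $\psi_0e^{\psi_0/4}=Ge^{\eta/4}+\eta e^{\psi_0/4}$ and $e^{\psi_0/4}$ is a cf, it suffices to bound $\|G\|$. The function $G$ vanishes at infinity, by Lemma \ref{reg}(ii) if $r=0$ and by Lemma \ref{reg}(iii) if $r>0$. Also,
\[
DG=F'(\Psi)D\Psi,\qquad D^2G=F''(\Psi)(D\Psi)^2+F'(\Psi)D^2\Psi.
\]
Let $z=1/s$ with $s>r$. By Lemma \ref{reg}(ii), $|\Im\Psi|+|D\Psi|+|D^2\Psi|\le C(k(s)+\varepsilon(s))\le C$. On the segment joining $\Re\Psi(z)$ to $\Psi(z)$, we have $|F'|+|F''|\le Ce^{-\Lambda(s)/8}$. As $F(\Re\Psi)$ is real, this also bounds $\Im G$. So the part of $J(G)$ coming from $(0,1/r)$ is at most
\[
C\int_r^\infty\big(k(s)+\varepsilon(s)\big)e^{-\Lambda(s)/8}\frac{ds}{s}\le C,
\]
where we used $k(s)\,ds/s=-d\Lambda(s)$. If $x=rz\ge1$, Lemma \ref{reg}(iii) gives
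\[
|G|+|DG|+|D^2G|\le Cx^4\big(\Lambda(r)+x^2\big)e^{-\Lambda(r)/4}x^{-8}\le Cx^{-2}.
\]
Hence $J(G)\le C$, and Lemma \ref{upper} proves the first claim.

For the second, take $G=irz\,e^{\Psi/4}$. By Lemma \ref{reg}, $|G|+|DG|+|D^2G|$ is at most $Cx$ for $x=rz<1$, and at most $Cx^{-3}$ for $x\ge1$. So $\|G\|\le C$, and it remains to multiply by $e^{\eta/4}/r$.
\end{proof}

\subsection{Properties of the second-order modulus}
For $h\ge0$, let
\[
\omega(h)=\|(1-\cos hz)\phi(z)\|,\qquad \omega_K(h)=\|(1-\cos hz)\phi(z)\|_K.
\]
Up to a factor $1/2$, these are the $L^1$ norm of a second difference of the density of $X$, and the supremum norm of a second difference of its distribution function. In part (ii) below, unimodality controls an $L^1$ modulus of continuity; this idea is also used by Berger \cite{Berger}.

\begin{lem}\label{mod}
\begin{enumerate}
\item[(i)] The function $\omega$ is nondecreasing, and $\omega(vh)\le(1+v)^2\omega(h)$ for $v,h\ge0$. The same holds for $\omega_K$.
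\item[(ii)] For $h\in\R$, we have $\|(e^{ihz}-1)\phi^{3/4}\|\le C\sqrt{\omega(|h|)}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For $0<v<1$, the function $(1-\cos vhz)\phi(z)$ is the product of $(1-\cos vhz)\phi(vz)$ and the cf $\phi(z)/\phi(vz)$. Dilation invariance of the norms gives the monotonicity. For an integer $j\ge1$, the identity $1-\cos j\theta=(1-\cos\theta)|\sum_{l=0}^{j-1}e^{il\theta}|^2$ gives $\omega(jh)\le j^2\omega(h)$, and likewise for $\omega_K$. Take $j=\lceil v\rceil$.

(ii) We may assume that $h>0$. The cf $\phi^{3/4}$ is self-decomposable and non-degenerate, so it has a unimodal density $f$, with mode $x_0$, say. Each nonempty level set $A_t=\{f>t\}$ is an interval whose closure contains $x_0$. Therefore
\[
\int|f(x-h)-f(x)|\,dx\le2\int_0^\infty\min(|A_t|,h)\,dt\le2\int_{x_0-h}^{x_0+h}f(x)\,dx.
\]
Esseen's concentration inequality (see \cite[Lemma 1.16]{Petrov}) states that a distribution with cf $\chi$ gives mass at most $Ch\int_0^{1/h}|\chi(z)|\,dz$ to any interval of length $h$. For $0<z\le1/h$, we have $\frac13h^2z^2|\phi(z)|\le(1-\cos hz)|\phi(z)|\le\omega(h)$. Hence the last display is at most
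\[
Ch\int_0^{1/h}|\phi(z)|^{3/4}dz\le C\int_0^\infty\min\Big(1,\frac{3\omega(h)}{t^2}\Big)^{3/4}dt= C\sqrt{\omega(h)}.\qedhere
\]
\end{proof}

\noindent
We now evaluate both moduli. That $k(0+)$ governs the smoothness of a fixed self-decomposable density is classical, see Sato and Yamazato \cite{SY}. Here we need a two-sided estimate that holds at every scale and is uniform in the distribution.

\begin{pro}\label{space}
For every $\delta>0$,
\[
\omega_K(\delta)\asymp\omega(\delta)\asymp\Omega(\delta).
\]
Moreover, $\|(1-\E e^{izY})\phi\|\le C\,\Omega(\delta)$ for every rv $Y$ with mean $0$ and variance $\delta^2$.
\end{pro}

\begin{proof}
\emph{Step 1: reduction.} Let
\[
q(z)=\frac{\delta^2z^2}{1+\delta^2z^2}=\int_0^\infty(1-\cos\delta vz)e^{-v}dv,\qquad G=qe^{\Psi}.
\]
Since $q\phi=Ge^{iaz}e^{\eta}$, Lemma \ref{reg}(i) gives $\|q\phi\|\asymp\|G\|$ and $\|q\phi\|_K\asymp\|G\|_K$. The integral formula for $q$ and Lemma \ref{mod}(i) give $\|q\phi\|_K\le C\omega_K(\delta)$. For $Y$ as in the statement,
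\[
\frac{1-\E e^{izY}}{q(z)}=1-\E e^{izY}+\frac1{\delta^2}\E\Big[Y^2\int_0^1(1-v)e^{izvY}dv\Big]
\]
has norm at most $5/2$. Hence $\|(1-\E e^{izY})\phi\|\le C\|G\|$. Taking $Y=\pm\delta$ with equal probabilities, we arrive at
\[
c\|G\|_K\le\omega_K(\delta)\le\omega(\delta)\le C\|G\|.
\]
It remains to prove that $\|G\|\le C\Omega(\delta)$ and $\Omega(\delta)\le C\|G\|_K$.

\vskip 1ex
\emph{Step 2: pointwise estimates.} Write $M=M_\delta$, $S=\sup_{s>r}M(s)$ and $\ell(s)=2s^2/(s^2+\delta^2)$. Then $sM'(s)=(k(s)-\ell(s))M(s)$ almost everywhere. Since $k-\ell$ is decreasing, $M'$ changes sign at most once, and so $\int_r^\infty M|k-\ell|\,ds/s\le2S$. Thus the function
\[
\gamma(s)=|k(s)-\ell(s)|+\varepsilon(s)+\min(s/\delta,\delta/s),\qquad s>r,
\]
satisfies
\begin{equation}\label{gam}
\gamma\le C,\qquad\int_r^\infty M(s)\gamma(s)\frac{ds}{s}\le CS.
\end{equation}
Let $z=1/s$ with $s>r$. Then $q(z)=\delta^2/(\delta^2+s^2)$, $D\log q(z)=\ell(s)$, and $|D^2\log q(z)|\le4\min(s/\delta,\delta/s)$. By Lemma \ref{reg}(ii), both $DG/G$ and $D(DG/G)$ are $O(\gamma(s))$. Therefore
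\begin{equation}\label{Gder}
|G(z)|\asymp M(s),\qquad|DG(z)|+|D^2G(z)|\le CM(s)\gamma(s).
\end{equation}
Next, $k(s)=2\,\I_{\{s>\delta\}}+O(\gamma(s))$, whence
\[
\frac\pi2\big(k_1(s)-k_2(s)\big)=\pi k_1(s)-\frac\pi2k(s)=\pi k_1(s)-\pi\I_{\{s>\delta\}}+O(\gamma(s)).
\]
Using Lemma \ref{reg}(ii) once more, we get
\begin{equation}\label{Gim}
\Im G(z)=\pm M(s)\sin(\pi k_1(s))+O\big(M(s)\gamma(s)\big),
\end{equation}
with the plus sign for $s\le\delta$ and the minus sign for $s>\delta$.

\vskip 1ex
\emph{Step 3: the upper bound.} By \eqref{gam}--\eqref{Gim}, the part of $J(G)$ coming from $(0,1/r)$ is at most $C\Omega(\delta)$. If $x=rz\ge1$, then $q(z)\le x^2q(1/r)$, and Lemma \ref{reg}(iii) gives
\[
|G|+|DG|+|D^2G|\le Cx^4|G|\le CM(r)x^{-26}\le CSx^{-26}.
\]
Also, $G$ vanishes at infinity; for $r=0$ this is because $\Lambda(0+)=\infty$. Lemma \ref{upper} now yields $\|G\|\le C\Omega(\delta)$.

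\vskip 1ex
\emph{Step 4: the lower bound.} On $(0,1/r)$ we have $|DG|\le C|G|$. So, for $0<z_0<1/r$, both $|G|$ and $|DG|$ are at most $C|G(z_0)|$ on $[z_0/2,z_0]$. Lemma \ref{lower}(i) and \eqref{Gder} give
\begin{equation}\label{Sbound}
S\asymp\sup_{0<z<1/r}|G(z)|\le C\|G\|_K.
\end{equation}
The function $k_1$ is monotone and takes values in $[0,32]$ on $(r,\infty)$. Hence $(r,\infty)$ splits into at most $34$ intervals, on each of which both $\lfloor k_1(s)\rfloor$ and $\I_{\{s>\delta\}}$ are constant. On each of them, the main term of \eqref{Gim} does not change sign. If $[s_1,s_2]$ lies in one of these intervals, then \eqref{gam}, \eqref{Gim}, Lemma \ref{lower}(ii) and \eqref{Sbound} show that
\[
\int_{s_1}^{s_2}M(s)|\sin(\pi k_1(s))|\frac{ds}{s}\le\Big|\int_{1/s_2}^{1/s_1}\Im G(z)\frac{dz}{z}\Big|+CS\le C\|G\|_K.
\]
Exhausting each interval and summing, we get $\Omega(\delta)\le C\|G\|_K$.
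\end{proof}

\section{Bounds for compound Poisson approximation}\label{bounds}

\noindent
We begin with the general theorem, and specialize it to TSD afterwards.

\begin{thm}\label{main}
There are absolute constants $c,C>0$ with the following property. Let $X$ be a non-degenerate self-decomposable real rv, let $X_n$ have the cf \eqref{cpd}, and let $a$ and $\Omega$ be given by \eqref{defa} and \eqref{defOmega}. Then, for all $n\ge1$,
\[
c\Big(\frac1n+\Omega\Big(\frac{|a|}{\sqrt n}\Big)\Big)\le d_K(X_n,X)\le d_{TV}(X_n,X)\le C\Big(\frac1n+\Omega\Big(\frac{|a|}{\sqrt n}\Big)\Big).
\]
\end{thm}

\begin{proof}
Put $\delta=|a|/\sqrt n$ and $\Omega=\Omega(\delta)$.

\vskip 1ex
\emph{Step 1: a decomposition.} For $t\ge0$, let $R_t=e^{t\psi_0}-e^{\psi_0}-(t-1)\psi_0e^{\psi_0}$. If $t\ge1/2$, then
\[
R_t=\big(\psi_0e^{\psi_0/4}\big)^2\int_1^t(t-v)\,e^{(v-1/2)\psi_0}\,dv,
\]
and each $e^{(v-1/2)\psi_0}$ is a cf. So Proposition \ref{time} gives $\|R_t\|\le C(t-1)^2$. The same bound holds for $t<1/2$, because $\|R_t\|\le2+\|\psi_0e^{\psi_0}\|\le C$ there. Now write $e^{(1+U)\psi}=e^{ia(1+U)z}e^{(1+U)\psi_0}$ in \eqref{Umom}. As $\E U=0$, we obtain $\phi_n-\phi=I_1+I_2+I_3$, where
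\[
I_1=\big(\E e^{iaUz}-1\big)\phi,\qquad I_2=\E\big[U(e^{iaUz}-1)\big]\psi_0\phi,\qquad I_3=\E\big[e^{ia(1+U)z}R_{1+U}\big].
\]
Clearly $\|I_3\|\le C\,\E U^2= C/n$.

\vskip 1ex
\emph{Step 2: the terms $I_1$ and $I_2$.} We claim that
\begin{equation}\label{I12}
c\,\Omega\le\|I_1\|_K\le\|I_1\|\le C\,\Omega,\qquad\|I_2\|\le C\sqrt{\Omega/n}.
\end{equation}
If $a=0$, all these quantities vanish, so let $a\ne0$. The rv $aU$ has mean $0$ and variance $\delta^2$, and Proposition \ref{space} gives $\|I_1\|\le C\Omega$. Lemma \ref{poisson}, with $\theta=az/n$, gives $(1-\cos(jaz/n))\phi=-H(az/n)I_1$. Since $j|a|/n\ge\delta$, Proposition \ref{space} and Lemma \ref{mod}(i) show that
\[
c\,\Omega\le\omega_K(\delta)\le\omega_K(j|a|/n)\le C\|I_1\|_K.
\]
For $I_2$, write $\psi_0\phi=e^{iaz/4}(\psi_0e^{\psi_0/4})\phi^{3/4}$ and $|aU|=\sqrt n|U|\,\delta$. By Proposition \ref{time} and Lemma \ref{mod},
\[
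\|I_2\|\le C\,\E\Big[|U|\sqrt{\omega(|aU|)}\Big]\le C\sqrt{\omega(\delta)}\;\E\big[|U|(1+\sqrt n|U|)\big]\le C\sqrt{\omega(\delta)/n}.
\]
As $\omega(\delta)\le C\Omega$, this proves \eqref{I12}. The inequality $2\sqrt{\Omega/n}\le t\Omega+1/(tn)$, with a small absolute $t>0$, now gives
\begin{equation}\label{almost}
\|\phi_n-\phi\|\le C\Big(\Omega+\frac1n\Big),\qquad\|\phi_n-\phi\|_K\ge c\,\Omega-\frac Cn.
\end{equation}

\vskip 1ex
\emph{Step 3: the bound $d_K(X_n,X)\ge c/n$.} If $r>0$, then $-\Re\psi(1/r)\ge V(r)/3>1$, because $1-\cos t\ge t^2/3$ for $|t|\le1$. If $r=0$, then $-\Re\psi(z)\to\infty$ as $z\to\infty$, by Lemma \ref{reg}. In both cases there is a smallest $z_0>0$ with $|\psi(z_0)|=1/2$, and $z_0<1/r$. By Lemma \ref{reg}(ii), $|a|z_0\le|\psi(z_0)|+|\Im\psi_0(z_0)|\le C$. Hence
\[
|\psi|\le\tfrac12\quad\text{and}\quad|D\psi|\le|a|z_0+|D\psi_0|\le C\qquad\text{on }(0,z_0].
\]
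We have $\phi_n-\phi=F_n(\psi)$, where $F_n(w)=e^w(e^{\zeta}-1)$ and $\zeta=n(e^{w/n}-1-w/n)$. For complex $|w|\le1$, the power series gives $|\zeta-w^2/(2n)|\le|w|^2/(4n)$. In particular $|\zeta|\le3/4$, so that $|F_n(w)|\asymp|\zeta|\asymp|w|^2/n$. By Cauchy's estimate, $|F_n'(w)|\le C/n$ for $|w|\le1/2$. Therefore
\[
|(\phi_n-\phi)(z_0)|\ge\frac cn,\qquad|D(\phi_n-\phi)|\le\frac Cn\quad\text{on }(0,z_0].
\]
Lemma \ref{lower}(i) gives $\|\phi_n-\phi\|_K\ge c/n$. Together with \eqref{almost}, this yields $\Omega+1/n\le C\|\phi_n-\phi\|_K$, and the theorem follows.
\end{proof}

\noindent
A shift removes all dependence on the distribution.

\begin{cor}\label{center}
Let $X$ be non-degenerate and self-decomposable. For $h\in\R$, let $X_n^{(h)}$ have the shifted CPD with cf $\exp\big(ihz+n(e^{-ihz/n}\phi^{1/n}(z)-1)\big)$. Then, for all $n\ge1$,
\[
\frac cn\le\inf_{h\in\R}d_K\big(X_n^{(h)},X\big)\le d_{TV}\big(X_n^{(a)},X\big)\le\frac Cn.
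\]
\end{cor}

\begin{proof}
Apply Theorem \ref{main} to $X-h$, whose center is $a-h$, and use $\Omega\ge0$ and $\Omega(0)=0$.
\end{proof}

\noindent
For TSD, the integral in $\Omega$ can be omitted. The next theorem replaces \eqref{old} by an estimate that is sharp simultaneously in $n$ and in all six parameters.

\begin{thm}\label{thmtsd}
Let $X\sim\mathrm{TSD}(m_1,\alpha_1,\lambda_1,m_2,\alpha_2,\lambda_2)$, with $m_j,\lambda_j>0$ and $\alpha_j\in[0,1)$. Then, for all $n\ge1$ and with absolute constants,
\begin{equation}\label{tsdsharp}
d_K(X_n,X)\asymp d_{TV}(X_n,X)\asymp\frac1n+\sup_{s>r}\frac{a^2\,e^{-\Lambda(s)}}{a^2+ns^2}.
\end{equation}
Moreover,
\begin{equation}\label{tsdsimple}
\frac cn\le d_K(X_n,X)\le d_{TV}(X_n,X)\le\frac Cn\sum_{j=1}^2\frac{1+m_j\lambda_j^{\alpha_j}}{(1-\alpha_j)^2}.
\end{equation}
\end{thm}

\begin{proof}
If $r=0$, then $a=0$, and both claims follow from Theorem \ref{main}. Let $r>0$ and $A_j=\int_0^rk_j(u)\,du$, so that $|a|\le A_1+A_2$ by \eqref{atsd}. If $\lambda_jr\le1$, then
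\begin{equation}\label{Aj}
A_j\le\frac{m_jr^{1-\alpha_j}}{1-\alpha_j}\le\frac{e\,rk_j(r)}{1-\alpha_j}\le\frac{32e\,r}{1-\alpha_j}.
\end{equation}
If $\lambda_jr>1$, then
\[
A_j\le m_j\Gamma(1-\alpha_j)\lambda_j^{\alpha_j-1}\le\frac{m_j\lambda_j^{\alpha_j-1}}{1-\alpha_j},\qquad16r^2\ge\int_0^{1/\lambda_j}uk_j(u)\,du\ge\frac{m_j\lambda_j^{\alpha_j-2}}{2e},
\]
and so $A_j^2/r^2\le32e\,m_j\lambda_j^{\alpha_j}/(1-\alpha_j)^2$. Now \eqref{tsdsimple} follows from Theorem \ref{main} and \eqref{Omsimple}.

Let $S$ be the supremum in \eqref{tsdsharp}, which is the first term of $\Omega(|a|/\sqrt n)$. Only the upper bound in \eqref{tsdsharp} needs a proof. Suppose that $\alpha_1\ge1/2$ or $\lambda_1r\ge1$. Then $k_1(s)\le k_1(r)(r/s)^{1/2}$ for $s\ge r$; in the second case this follows from $e^{-\lambda_1(s-r)}\le e^{1-s/r}\le r/s$. Hence $\int_r^\infty k_1(s)\,ds/s\le64$, and the integral in \eqref{defOmega} is at most $64\pi S$. If $\alpha_2\ge1/2$ or $\lambda_2r\ge1$, we apply this argument to $-X$, which leaves $S$ and $d_{TV}(X_n,X)$ unchanged. In the remaining case, \eqref{Aj} gives $|a|\le Cr$, and then $\Omega(|a|/\sqrt n)\le C/n$ by \eqref{Omsimple}.
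\end{proof}

\noindent
Our last theorem identifies the leading term for a fixed distribution.

\begin{thm}\label{asym}
Let $X$ be non-degenerate and self-decomposable, with $r>0$ or $a=0$. In particular, $X$ may have any TSD. Then $\psi^2\phi\in\B$ and, for all $n\ge1$,
\[
\Big\|\phi_n-\phi-\frac{\psi^2\phi}{2n}\Big\|\le C\Big(1+\frac{|a|}{r}\Big)^3n^{-3/2}.
\]
Consequently, as $n\to\infty$,
\[
n\,d_K(X_n,X)\to\tfrac12\|\psi^2\phi\|_K>0,\qquad n\,d_{TV}(X_n,X)\to\tfrac14\|\psi^2\phi\|>0.
\]
\end{thm}

\begin{proof}
Let $B=1+|a|/r$. Since $\psi e^{\psi/4}=e^{iaz/4}(iaz+\psi_0)e^{\psi_0/4}$, Proposition \ref{time} gives $\|\psi e^{\psi/4}\|\le CB$. Hence $\|\psi^je^{t\psi}\|\le CB^j$ for $j=1,2,3$ and $t\ge3/4$. It follows that
\[
\Big\|e^{t\psi}-\phi-(t-1)\psi\phi-\tfrac12(t-1)^2\psi^2\phi\Big\|\le CB^3|t-1|^3,\qquad t\ge0,
\]
by Taylor's formula for $t\ge3/4$, and by the triangle inequality for $t<3/4$. Put $t=1+U$, take expectations, and use \eqref{Umom}. The limits are positive because $\psi^2\phi$ is not identically zero.
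\end{proof}

\begin{rem}
(i) Theorem \ref{asym} also covers every non-degenerate stable distribution, since $V(0+)=\infty$ and so $r>0$. It covers the linear combinations of bilateral-gamma rvs in \cite{BV} as well, since they satisfy \eqref{atsd}.

(ii) The lower bounds concern the accompanying distributions \eqref{cpd} and their shifted versions. They make no claim about approximation by other CPD. We have not tried to compute the absolute constants.
\end{rem}

\noindent
We close with two examples. The first shows that, without centering, the convergence is not uniform over the TSD family.

\begin{exmp}[Variance-gamma distributions]
Let $X\sim\mathrm{VGD}(m,\lambda_1,\lambda_2)$. Then, with absolute constants,
\[
d_K(X_n,X)\asymp d_{TV}(X_n,X)\asymp\min\Big\{1,\ \frac1n\Big(1+\frac{m(\lambda_1-\lambda_2)^2}{\lambda_1^2+\lambda_2^2}\Big)\Big\}.
\]
For $m\le100$, this follows from \eqref{tsdsimple}. Let $m>100$ and, by symmetry, $\lambda_1\le\lambda_2$. Put $v^2=\operatorname{Var}X=m(\lambda_1^{-2}+\lambda_2^{-2})$. Since $V(1/\lambda_1)\ge m/(2e)>16$, we have $r>1/\lambda_1$, and so
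\[
v^2\ge16r^2\ge\frac{m}{2e\lambda_1^2}\ge\frac{v^2}{4e}.
\]
It follows that $\Lambda(r)\le v^2/r^2\le C$ and $|a-\E X|\le v^2/r\le Cr$. Thus the supremum in \eqref{tsdsharp} is of order $\min\{1,a^2/(nr^2)\}$, and $1+a^2/r^2\asymp1+(\E X)^2/v^2$. Finally, $(\E X)^2/v^2=m(\lambda_1-\lambda_2)^2/(\lambda_1^2+\lambda_2^2)$.
\end{exmp}

\noindent
The second example shows that a location parameter can change the rate, and that the integral in \eqref{defOmega} cannot be omitted in general.

\begin{exmp}[Shifted bilateral-gamma distributions]
Let $X=\mu+Y$, where $\mu\ne0$ and $Y\sim\mathrm{BGD}(m_1,\lambda_1,m_2,\lambda_2)$, and put $\beta=m_1+m_2$. In this example the implied constants depend on the parameters. As $n\to\infty$,
\[
d_K(X_n,X)\asymp d_{TV}(X_n,X)\asymp
\begin{cases}
n^{-\beta/2},&\beta<2,\\
n^{-1}\log n,&\beta=2\text{ and }m_1\ne m_2,\\
n^{-1},&\beta>2,\text{ or }m_1=m_2=1.
\end{cases}
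\]
Indeed, $V(0+)=\beta/2$. If $\beta>32$, then $r>0$ and Theorem \ref{asym} applies. Otherwise $r=0$ and $a=\mu$. With $\delta=|\mu|/\sqrt n$, the relation $\Lambda(s)=\beta\log^+(1/s)+O(1)$ gives
\[
M_\delta(s)\asymp\min(1,\delta^2/s^2)\min(1,s)^\beta.
\]
If $\beta\ne2$, both $\sup M_\delta$ and $\int_0^\infty M_\delta\,ds/s$ are of order $\delta^{\min(\beta,2)}$. If $\beta=2$, then $\sup M_\delta\asymp\delta^2$ and $|\sin(\pi k_1(s))|=|\sin(\pi m_1)|+O(s)$ for $s\le1$. Hence $\Omega(\delta)\asymp\delta^2\big(1+|\sin(\pi m_1)|\log(1/\delta)\big)$. As $0<m_1<2$, the sine vanishes only when $m_1=m_2=1$. The three rates now follow from Theorem \ref{main}.
\end{exmp}

\end{document}
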